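# Passive Potential-Based Flows for Sums of Powers: Easy, Hard, and Intermediate Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive potential network with one source and one sink has a single degree of freedom, the flow value. If the potential function is a power, feasibility and flow maximization are known to be easy. We determine their complexity for every fixed potential function that is a sum of at least two signed powers with positive rational coefficients and exponents. Bounds may be violated by a tolerance that is encoded in binary, like all other data. There are three cases. The problems are NP-hard if the smallest exponent is not 1 or if the two largest exponents differ by less than 1. They are solvable in polynomial time if the function is an odd polynomial with a linear term. In all remaining cases, instances of size $N$ can be solved in time $N^{O(\log N)}$, and the Exponential Time Hypothesis rules out time $N^{o(\log N)}$. The Darcy–Forchheimer law $x+x|x|$ belongs to this intermediate class.

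*2020 Mathematics Subject Classification.* 90C35, 90B10, 68Q17, 68Q25.

*Key words and phrases.* Potential-based flows, Parametric flows, NP-hardness, Quasi-polynomial time, Exponential Time Hypothesis.

## 1. Introduction

In a potential network, the potential drop along an arc is an arc-specific multiple of $\psi(x)$, where $x$ is the flow on the arc and $\psi$ is common to all arcs. Gross, Pfetsch, Schewe, Schmidt, and Skutella [6] studied feasibility and flow maximization for one source and one sink. They showed that a network without switches behaves like a single arc if $\psi$ is homogeneous, i.e., a multiple of a signed power. The feasible flow values then form an interval that can be computed efficiently. With switches, the problems are NP-hard.

Their model admits more general functions $\psi$, and friction laws are often sums of powers. A viscous term may be added to a turbulent one, or losses at fittings to the friction along a pipe. This raises the question that we answer here: *for which sums of powers does the passive single-source, single-sink case remain easy?*

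One might expect that it always does. There are no discrete decisions, and the flow of a given value $\lambda$ solves a convex problem, so only one real number has to be found. It turns out that the answer depends on the exponents, and that it is not a dichotomy. Consider, for rational $0<p<q$,
$$\psi(x)=\operatorname{sgn}(x)\big(|x|^p+|x|^q\big),$$
and allow the bounds to be violated by a tolerance given in binary. The problems are NP-hard unless $p=1$ and $q\ge2$. In that range, they are polynomial if $q$ is an odd integer. For all other $q\ge 2$, their complexity is $N^{\Theta(\log N)}$, where the lower bound assumes the Exponential Time Hypothesis (ETH). The lower bounds need neither switches nor additional sources or sinks, but they do rely on the binary encoding of numbers.

Section 2 contains the model, the full classification, and a discussion of earlier work. In Section 3, we develop the algorithms, the main one of which applies Newton's method to all flow values simultaneously. Section 4 shows how passive networks can carry out computations and how many bits this costs. In Section 5, we use these constructions to prove the lower bounds. The same quantity governs both sides of the intermediate case: $O(\log N)$ Newton steps suffice, and $N$ bits pay for $\Omega(\log N)$ layers of computation.

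## 2. Basic Model

### 2.1. Potential Networks and Flows

We follow [6]. A *passive network* is a weakly connected directed graph $G=(V,A)$ with $m$ arcs, called *lines*, and distinct nodes $s$ and $t$. Each line has a *resistance* $\beta_a>0$ and flow bounds $\underline x_a\le\overline x_a$. Each node has potential bounds $\underline\pi_u\le\overline\pi_u$. All these data are rational. Potentials $\pi\in\mathbb R^V$ *induce* the flow $x\in\mathbb R^A$ given by
$$\pi_u-\pi_{u'}=\beta_a\psi(x_a),\qquad a=(u,u')\in A .$$
The pair $(x,\pi)$ is a *potential-based $s$-$t$-flow* if flow is conserved outside $\{s,t\}$. Its *value* is the net outflow of $s$. It is *feasible* if it obeys all bounds, and *$\varepsilon$-feasible* if it violates none by more than $\varepsilon$.

Write $[x]^r:=\operatorname{sgn}(x)|x|^r$. Throughout, we fix
$$\psi(x)=\sum_{i=1}^k c_i[x]^{r_i},\qquad k\ge2,\quad c_i>0,\quad 0<r_1<\dots<r_k, \tag{1}$$
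with rational $c_i$ and $r_i$. By rescaling the resistances, we may assume $c_1=1$. We put
$$g:=r_k-r_{k-1},\qquad \varphi:=\psi^{-1}.$$
Constants denoted by $C$ or hidden in asymptotic notation depend only on $\psi$. The symbol $\|\cdot\|$ denotes the maximum norm, and powers of two may have negative exponents.

For every $\lambda\in\mathbb R$, there is exactly one potential-based $s$-$t$-flow $(x(\lambda),\pi(\lambda))$ of value $\lambda$ with $\pi_t=0$. The vector $x(\lambda)$ minimizes $\sum_a\beta_a\int_0^{x_a}\psi$ among all $s$-$t$-flows of that value; see [4] and [6, Section 3]. The following standard facts hold for every strictly increasing potential function.

**Lemma 2.1.** *Let $\pi,\pi'$ induce flows $x,x'$ with vectors of net outflows $b,b'$.*

1. *We have $\|x-x'\|\le\frac12\sum_u|b_u-b'_u|$.*
2. *If $b$ and $b'$ agree outside a nonempty node set, then $\pi-\pi'$ attains its maximum and its minimum on that set.*

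*Proof.* The flow $x-x'$ runs strictly downhill with respect to $\pi-\pi'$. It therefore decomposes into paths of total value $\frac12\sum_u|b_u-b'_u|$, which gives (1). If $\pi-\pi'$ is extremal at a node $u$ with $b_u=b'_u$, then $x-x'$ vanishes on all lines at $u$. Hence $\pi-\pi'$ is extremal at all neighbors of $u$, and connectivity gives (2). □

In particular, $x(\lambda)$ is 1-Lipschitz in $\lambda$. Moreover, $\lambda\mapsto U:=\pi_s(\lambda)$ is a homeomorphism of $\mathbb R$, and all potentials are 1-Lipschitz functions of $U$.

### 2.2. Algorithmic Problems and Their Classification

Flows are usually irrational, so we work with a tolerance, in the Turing model. The input of both problems below is a passive network and a rational $\varepsilon\in(0,1)$. Its total binary encoding length is $N$.

> **Weak $s$-$t$-FlowFeasibility**
> **Problem:** Distinguish the case that a feasible flow exists from the case that no $\varepsilon$-feasible flow exists.

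> **Weak $s$-$t$-MaxFlow**
> **Problem:** Either assert correctly that no feasible flow exists, or return a rational value $\lambda$ of an $\varepsilon$-feasible flow such that no feasible flow has value greater than $\lambda+\varepsilon$.

An algorithm for the second problem solves the first. Lower bounds for the first also hold for the exact problems of [6].

**Theorem 2.2.** *For every fixed $\psi$ of the form (1), the following holds for both weak problems.*

1. *If $r_1\ne1$ or $g<1$, they are NP-hard.*
2. *If $r_1=1$ and all exponents are odd integers, they can be solved in polynomial time.*
3. *In every other case, they can be solved in time $N^{O(\log N)}$. Unless ETH fails, they cannot be solved in time $N^{o(\log N)}$.*

We use ETH only through its consequence that 3-SAT with $n$ variables has no $2^{o(n)}$-time algorithm [8].

**Example 2.3 (Darcy–Forchheimer law).** The law $x+c\,x|x|$ with rational $c>0$ falls under Case (3). Thus, assuming ETH, its feasibility problem is neither polynomially solvable nor NP-hard. In contrast, $x+c\,x^3$ falls under Case (2).

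**Example 2.4 (Water networks).** Adding a linear or a quadratic term to the Hazen–Williams law gives $x+c\,[x]^{1.852}$ or $[x]^{1.852}+c\,x|x|$. Both fall under Case (1).

### 2.3. Earlier Work

The case of a single power is solved in [6, Theorem 3.7]. Calvert and Keady [2] showed that departing from a common power law permits Braess's paradox. Case et al. [3] used nonlinear friction to reverse the flow in a microfluidic channel by changing the inlet pressure. For passive gas networks with many entries and exits, Thürauf [15] proved that validating a booking is coNP-hard.

The closest hardness result is due to Disser and Skutella [5]: it is NP-hard to decide whether a parametric linear min-cost flow ever uses a given arc. There, arc-specific costs and capacities steer the flow. Here all lines obey one prescribed law, and the bounds have no influence on $x(\lambda)$.

On the algorithmic side, Klimm and Warode [11] compute the exact solution curve for piecewise linear laws. Joachims, Klimm, and Warode [9] treat more general convex costs by piecewise linear interpolation. A piecewise linear approximation of a curved solution needs a number of pieces that is exponential in the number of correct bits. For the laws in Cases (2) and (3), we reduce this dependence to polynomial and quasi-polynomial, respectively. We are not aware of an earlier classification by the potential function.

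Several of our tools have precedents. Representing signed quantities by pairs of nodes, and weakening successive layers to suppress feedback, are known from analog neural networks with diodes and amplifiers; see Kendall et al. [10] and Scellier and Mishra [13]. The special role of polynomial nonlinearities is familiar from Leshno et al. [12], and the composition of oscillating maps from Telgarsky [14]. Subdividing an interval according to nearby complex singularities is a standard device in analytic parametrization; see Yomdin [16].

## 3. Algorithms

In this section, we assume $r_1=1$ and $g\ge1$. Put $r:=r_k$ and $\alpha:=\min\{1,r_2-1\}$. Then $\psi$ is convex on $[0,\infty)$, and $1\le\psi'(x)=\Theta((1+|x|)^{r-1})$. Term by term, we obtain
$$|\psi'(y)-\psi'(x)|\le C|y-x|^\alpha\,\psi'(x)\qquad\text{for } |y-x|\le1, \tag{2}$$
$$|\psi((1+\tau)x)-(1+\tau)^r\psi(x)|\le C|\tau|\,\psi'(x)\qquad\text{for } |\tau|\le\tfrac12. \tag{3}$$
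In (3), the leading terms cancel, and the other exponents are at most $r-1$ because $g\ge1$. If $\psi$ is a polynomial, (3) also holds for complex $\tau$.

### 3.1. Sensitivity

Our first lemma replaces the exact scaling property of homogeneous networks. Its error term depends neither on $\lambda$ nor on the resistances.

**Lemma 3.1.** *For $0\le\tau\le\frac12$, we have $\|x((1+\tau)\lambda)-(1+\tau)x(\lambda)\|\le Cm\tau$.*

*Proof.* Let $x=x(\lambda)$, and let $\tilde x$ be induced by $(1+\tau)^r\pi(\lambda)$. If $x_a\ge0$, then $\tilde x_a\ge(1+\tau)x_a$. Convexity and (3) give $\tilde x_a-(1+\tau)x_a\le C\tau$. The case $x_a<0$ is symmetric. Hence the net outflows of $\tilde x$ and $x((1+\tau)\lambda)$ differ by $O(m\tau)$ in total, and Lemma 2.1(1) applies. □

Call a vector in $\mathbb R^A$ a *tension* if it consists of the differences of some node potentials. Products and quotients of vectors are taken entrywise. For $w\in\mathbb R^A_{>0}$, let $P_wy$ be the unique circulation for which $w(y-P_wy)$ is a tension. Thus $P_w$ is the $w$-orthogonal projection onto the circulations, and $P_wy=0$ exactly if $wy$ is a tension.

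**Lemma 3.2.** *We have $\|P_wy\|\le m\|y\|$. Moreover, $P_{w(1+u)}y$ extends analytically to complex $u$ and $y$ with $\|u\|\le1/(2m)$, and there it differs from $P_wy$ by $O(m^2\|u\|\|y\|)$.*

*Proof.* If $y$ is the unit vector of a line $a$, then $y-P_wy$ is the unit electrical flow between the ends of $a$. By Lemma 2.1, its entries lie in $[-1,1]$, and its entry on $a$ is nonnegative. Hence all entries of the matrix $P_w$ lie in $[-1,1]$.

The vector $y'=P_{w(1+u)}y$ is characterized by the linear equation
$$y'=P_w\big(y+u(y-y')\big).$$
The right-hand side is a contraction in $y'$ with factor $\frac12$. The solution is therefore analytic in $(u,y)$ and satisfies $\|y'\|\le(2m+1)\|y\|$. Finally, $\|y'-P_wy\|\le m\|u\|\|y-y'\|$. □

### 3.2. Approximating the Solution Curve

Let $\Lambda=2^{O(N)}$ be a power of two, at least 1, that bounds the absolute value of every feasible flow value. Let $L\ge N$ exceed a sufficiently large constant, and put $\omega:=2^{-L}$.

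The objective that defines $x(\lambda)$ is strongly convex with modulus $\min_a\beta_a$. For rational $\lambda$, the ellipsoid method [7, Section 4.3] therefore computes $x(\lambda)$ in time polynomial in the input length and the number of requested bits.

The *disc* of an interval $I=[\lambda_0-h,\lambda_0+h]$ is $\{\lambda\in\mathbb C:|\lambda-\lambda_0|\le8h\}$. A *piece* is a dyadic interval $I\subseteq[0,\Lambda]$ together with a vector $p$ of polynomials in $(\lambda-\lambda_0)/h$. We require that the degrees and the bit lengths of all endpoints and coefficients are $O(L)$. The *error* of the piece is $\max_{\lambda\in I}\|p(\lambda)-x(\lambda)\|$. An interval of length at most $\omega$ is *short*. On a short interval, one evaluation of $x$ gives a constant piece of error at most $2\omega$.

**Lemma 3.3.** *Let $f$ be analytic and bounded by $2^{O(L)}$ on the disc of $I$. Suppose that $f$ can be evaluated at rational points of $I$ in time polynomial in $L$, the length of the point, and the number of requested bits. Then a polynomial of the size allowed in a piece, within $\omega/m$ of $f$ on $I$, can be computed in time $L^{O(1)}$.*

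*Proof.* Interpolate at $D+1$ equidistant points of $I$. By Cauchy's estimate, the interpolation error is at most $2^{O(L)}(2/7)^{D+1}$, so $D=O(L)$ suffices. In the variable $(\lambda-\lambda_0)/h$, the Lagrange basis polynomials have coefficients of absolute value $2^{O(D)}$. It is thus enough to use $O(L)$ bits for the function values and for the resulting coefficients. □

If $f(\lambda)$ is an $s$-$t$-flow of value $\lambda$, we apply the lemma to the lines outside a spanning tree and complete the vector by flow conservation. The result is again a flow of value $\lambda$, and it is within $\omega$ of $f$.

The next lemma isolates the places where an approximate flow comes close to the singularity of $\psi$ at zero.

**Lemma 3.4.** *Given a piece $(I,p)$ of error at most 1, we can split $I$ in time $L^{O(1)}$ into dyadic intervals with the following property. On the disc of each interval that is not short, all functions $\psi(p_a(\lambda))$ and $\psi'(p_a(\lambda))$ have analytic continuations bounded by $2^{O(L)}$, and*
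$$\left|\frac{\psi'(p_a(\lambda))}{\psi'(p_a(\lambda_0))}-1\right|\le\frac1{2m},$$
*where $\lambda_0$ is the center of the interval.*

*Proof.* Let $\gamma=1/(Cm)$ for a large $C$. Bisect until each interval is short or passes the test
$$\sum_{j\ge1}\frac{|p_a^{(j)}(\lambda_0)|}{j!}(8h)^j\le\gamma\,|p_a(\lambda_0)|\qquad\text{for all }a\in A.$$
If the test is passed, then either $p_a\equiv0$, or $p_a(\lambda)/p_a(\lambda_0)$ stays within $\gamma$ of 1 on the disc. The powers of this ratio that occur in $\psi$ and $\psi'$ are then analytic and equal to $1+O(\gamma)$. Since all $c_i$ are positive, the stated properties follow.

Let $D$ bound the degrees. Suppose that all complex roots of $p_a\not\equiv0$ have distance at least $R:=16hD/\gamma$ from $\lambda_0$. Factoring $p_a$ bounds the left-hand side of the test by
$$\big((1+8h/R)^D-1\big)|p_a(\lambda_0)|\le\gamma|p_a(\lambda_0)|.$$
There are at most $mD$ roots in total. Hence only $O(mD^2/\gamma)$ intervals fail the test at each of the $O(L)$ levels of the bisection. □

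**Theorem 3.5.** *Let $r_1=1$ and $g\ge1$. A cover of $[0,\Lambda]$ by pieces of error at most $2\omega$ can be computed in time $L^{O(\log L)}$. If all exponents are odd integers, time $L^{O(1)}$ suffices.*

*Proof.* The interval $[0,\omega]$ is short. Split each interval $[2^j,2^{j+1}]\subseteq[\omega,\Lambda]$ into $J$ equal parts, where $J=m^{O(1)}$ is a sufficiently large power of two. This gives $L^{O(1)}$ initial intervals.

*Odd polynomials.* Let $\lambda_0$ be the center of an initial interval, $x^0=x(\lambda_0)$, and $w=\beta\psi'(x^0)$. For complex $\tau$ and complex circulations $y$, define
$$\Phi_\tau(y):=P_w\left(y-\frac{\psi((1+\tau)x^0+y)}{\psi'(x^0)}\right).$$
If $|\tau|,\|y\|\le\gamma\le\frac12$, the argument of $\psi$ on line $a$ differs from $x_a^0$ by at most $\gamma(1+|x_a^0|)$. The derivative of $\psi$ there is $(1+O(\gamma))\psi'(x_a^0)$. For a suitable $\gamma=\Theta(1/m)$, the map $\Phi_\tau$ thus has Lipschitz constant $\frac12$ on the ball $\|y\|\le\gamma$.

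Since $P_w(\psi(x^0)/\psi'(x^0))=0$, inequality (3) gives $\|\Phi_\tau(0)\|\le Cm|\tau|$. For $|\tau|\le\gamma/(2Cm)$, the ball is therefore mapped into itself. The fixed point $y(\tau)$ is a uniform limit of polynomials in $\tau$, and hence analytic. For real $\tau$, it is real, and the fixed point equation says that $\beta\psi((1+\tau)x^0+y(\tau))$ is a tension. Thus
$$(1+\tau)x^0+y(\tau)=x((1+\tau)\lambda_0).$$
It follows that $x$ has an analytic continuation, bounded by $2\Lambda+1$, on a disc of radius $\Omega(\lambda_0/m^2)$ around $\lambda_0$. For $J\ge Cm^2$, Lemma 3.3 finishes this case.

*General case.* We proceed in rounds. Short intervals receive constant pieces and are set aside. On all other intervals, we maintain that $p(\lambda)$ is a flow of value $\lambda$.

On an initial interval with left endpoint $\lambda_1$, start with $p(\lambda)=(\lambda/\lambda_1)p^1$, where $p^1$ is a flow of value $\lambda_1$ within $\omega$ of $x(\lambda_1)$. By Lemma 3.1, the error is at most $\delta_0:=Cm/J+2\omega$.

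Now consider a piece of error at most $\delta\le1$ and its Newton iterate
$$\hat p:=p-P_w\frac{\psi(p)}{\psi'(p)},\qquad w:=\beta\psi'(p),$$
where everything is a function of $\lambda$. Since $p-x$ is a circulation and $\beta\psi(x)$ is a tension,
$$\hat p-x=P_w\left(p-x-\frac{\psi(p)-\psi(x)}{\psi'(p)}\right).$$
By (2) and Lemma 3.2, this vector has norm at most $Cm\delta^{1+\alpha}$.

Split the interval by Lemma 3.4. On the disc of every part that is not short, Lemma 3.2 shows that $\hat p$ is analytic and bounded by $2^{O(L)}$. The same lemma shows that $\hat p$ can be evaluated in polynomial time: approximate $\psi(p)$ and $\psi'(p)$, and solve a rational linear system. Lemma 3.3 now replaces the piece by $L^{O(1)}$ pieces. Those that are not short have error at most $Cm\delta^{1+\alpha}+\omega$. The bound on $\hat p$ depends only on $m$ and $\Lambda$, so the size of a piece does not grow from round to round.

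Choose $J$ such that $\delta_0\le(2Cm)^{-2/\alpha}$. The errors in successive rounds are then bounded by
$$\delta_{j+1}=\max\{\delta_j^{1+\alpha/2},\,2\omega\}.$$
Hence $O(\log L)$ rounds suffice, and they create $L^{O(\log L)}$ pieces. □

**Corollary 3.6.** *The upper bounds of Theorem 2.2 hold.*

*Proof.* Let $\operatorname{viol}(\lambda)$ be the maximum, over all lines $a$ and nodes $u,u'$, of
$$\underline x_a-x_a(\lambda),\qquad x_a(\lambda)-\overline x_a,\qquad \pi_u(\lambda)-\pi_{u'}(\lambda)-\overline\pi_u+\underline\pi_{u'} .$$
Potentials can be shifted by a constant. Hence a feasible flow of value $\lambda$ exists exactly if $\operatorname{viol}(\lambda)\le0$, and an $\varepsilon$-feasible one exists if $\operatorname{viol}(\lambda)\le\varepsilon$. Each potential is a signed sum of terms $\beta_a\psi(x_a)$ along a path. Thus $\operatorname{viol}$ is $2^{O(N)}$-Lipschitz on $[-\Lambda,\Lambda]$.

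Apply Theorem 3.5, and then apply Lemmas 3.4 and 3.3 once more to approximate the functions $\psi(p_a)$. Negative values are covered by $x(-\lambda)=-x(\lambda)$. For a suitable $L=O(N)$, we obtain on each interval a maximum of polynomials that is within $\varepsilon/4$ of $\operatorname{viol}$.

Univariate root isolation [1] finds, in polynomial time per interval, the largest $\lambda$ at which this maximum is at most $\varepsilon/4$. Every feasible value satisfies this inequality. If no interval contains such a point, we report infeasibility. Otherwise, the largest one has $\operatorname{viol}(\lambda)\le\varepsilon/2$, and we return it rounded to $O(N)$ bits. □

## 4. Computing with Passive Networks

For the lower bounds, we build networks in which the potential differences between certain pairs of nodes carry out a computation. Each added part draws so little flow that the earlier parts continue to work.

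### 4.1. Circuits and Signals

A *circuit* is a network without bounds that has three *terminals* $o$, $e$, and $v$. They will become inner nodes in Section 5. Its potential function $\chi$ depends on one of two *modes*.

- In *power mode*, $\chi(x)=[x]^r$ for some $r\in\{r_1,r_k\}$ with $r\ne1$.
- In *laminar mode*, $\chi=\psi$, where $r_1=1$ and some exponent is not an odd integer. We denote the smallest such exponent by $q$.

In laminar mode, $\varphi$ is 1-Lipschitz, and
$$\varphi(y)=y+O(|y|^{r_2})\qquad\text{for }|y|\le1. \tag{4}$$

We fix a small *accuracy* $\eta$, and every circuit has a *tolerance* $\ell\le1$. Both are powers of two. A *state* is a vector of potentials such that any two differ by at most 1 and the induced flow violates conservation by at most $\ell$ at each non-terminal node. The state is *regular* if $\pi_e-\pi_o\ge1-\eta$.

An *extension* adds nodes and lines and chooses a new tolerance $\ell'\le\ell/2$. We require that, in every state of the new circuit, the new lines at any old node carry at most $\ell/2$ in total absolute flow. A state of the new circuit then restricts to a state of the old one. Hence *everything proved about all states, or about all regular states, remains true after an extension*. We start from three isolated terminals with a tolerance $\ell_0$. After any number of extensions, the lines at a terminal carry at most $\ell_0$ in total.

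A *signal* $y$ is a triple $(y^+,y^-,\delta_y)$ of two nodes and a *scale* $\delta_y\le1$, which is a power of two. We also write $y$ for its value
$$(\pi_{y^+}-\pi_{y^-})/\delta_y .$$
In regular states, the signal $(e,o,1)$ supplies the constant 1 up to an error of $\eta$.

A *step* consists of a bounded number of extensions and may perform several operations in parallel. Let $H$ bound $1/\eta$, the reciprocals of the existing scales, the number of operations and of their inputs, and the numerators and denominators of their coefficients. In power mode, $\eta$, the coefficients, and the number of inputs of each operation will be constants. A step is *cheap* if it is computable in polynomial time, the new resistances have $O(\log(H/\ell))$ bits, and the following holds.

- In power mode, the smallest scale drops by at most a constant factor, and the new tolerance is at least $\ell H^{-O(1)}$.
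- In laminar mode, the new scales and the new tolerance are at least $(\ell/H)^{O(1)}$.

A bounded number of cheap steps forms a cheap step. The difference between the two conditions is what separates Cases (1) and (3) of Theorem 2.2.

### 4.2. Linear Operations

**Lemma 4.1.** *Let $u_1,\dots,u_j$ be nodes, and let $\theta_1,\dots,\theta_j>0$ have sum 1 and a common denominator $H^{O(1)}$. Let $\zeta\ge H^{-O(1)}$. A cheap step with $O(j)$ lines creates a node $z$ such that $|\pi_z-\sum_i\theta_i\pi_{u_i}|\le\zeta$ in every state.*

*Proof.* In power mode, $j$ is bounded, so by iteration it suffices to treat $j=2$. Let $R$ be the smallest power of two with $F:=R^{-1/r}\le\ell/(8H)$. Add lines $(u_1,z)$ and $(z,u_2)$ with resistances $\theta_2R$ and $\theta_1R$. Their flows $x,x'$ satisfy
$$|x-x'|\le\ell',\qquad R\,|\theta_2\chi(x)+\theta_1\chi(x')|\le1 .$$
For $\ell'\le F$, both flows are thus at most $2F$ in absolute value, and we have an extension. Moreover,
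$$|\theta_1\pi_{u_1}+\theta_2\pi_{u_2}-\pi_z|=R\theta_1\theta_2|\chi(x)-\chi(x')|=O\big((\ell'/F)^{\min\{1,r\}}\big).$$
A tolerance $\ell'=FH^{-O(1)}$ suffices.

In laminar mode, join $z$ to each $u_i$ by a line of resistance $R/\theta_i$. These lines carry at most $1/R$ in total. By (4),
$$\Big|\sum_i\theta_i(\pi_{u_i}-\pi_z)\Big|\le R\ell'+O(R^{1-r_2}).$$
Choose first $R=(H/\ell)^{O(1)}$ large enough, and then $\ell'$ small enough. □

**Lemma 4.2.** *For signals $y_1,\dots,y_j$ and dyadic coefficients $a_1,\dots,a_j$, a cheap step with $O(j)$ lines creates a signal $y$ such that, in every state,*
$$\Big|y-\sum_ia_iy_i\Big|\le\eta\qquad\text{and}\qquad|\pi_{y^\pm}-\pi_o|\le\eta .$$

*Proof.* Swapping the nodes of a signal changes its sign, so we may assume $a_i>0$. Let $\delta_y\le1$ be the largest power of two for which the weights $\theta_i:=a_i\delta_y/\delta_{y_i}$ have sum at most $\eta/2$. Use Lemma 4.1, with $\zeta=\eta\delta_y/2$, to create $y^+$ as the average of the nodes $y_i^+$ with weights $\theta_i$ and of $o$ with the remaining weight. Create $y^-$ from the nodes $y_i^-$ in the same way. Both claims follow. □

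### 4.3. A Nonlinear Operation

One further operation suffices: a test of whether a signal is close to zero.

**Lemma 4.3.** *In each mode, there is a fixed Lipschitz function $B$ with*
$$B(0)=1,\qquad |B(y)|\le C/(1+|y|),$$
*and the following property. Given a signal $y$, a cheap step with $O(1)$ lines creates a signal $b$ such that $|b-B(y)|\le C\eta(1+|y|)$ in every regular state.*

*Proof for power mode.* Let $M(a_1,a_2,a_3)$ be the solution $z$ of $\sum_i[a_i-z]^{1/r}=0$. The function $M$ is symmetric and monotone, and it commutes with affine maps applied to all three arguments. In particular, it is 1-Lipschitz in the maximum norm.

We have $\kappa:=M(1,0,0)=1/(1+2^r)$. Since $0<\kappa<1$, the implicit function theorem shows that $M$ is smooth near $(1,0,0)$. By homogeneity, its first partial derivative there is $\kappa$. The three partial derivatives sum to 1, so the other two equal $(1-\kappa)/2$. From $M(y,0,1)=yM(1,0,1/y)$, we get
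$$K(y):=M(y,0,1)-\kappa y-\frac{1-\kappa}2=O(1/|y|)\qquad\text{as }|y|\to\infty .$$
Moreover, $K(0)=(3\kappa-1)/2$ is nonzero because $r\ne1$. Set $B:=K/K(0)$.

Let $\delta=\delta_y$. By Lemma 4.1 with $\zeta=\eta\delta$, create nodes $z_1,z_2,z_3$ for the averages
$$\tfrac12\pi_{y^+}+\tfrac12\pi_o,\qquad \tfrac12\pi_{y^-}+\tfrac12\pi_o,\qquad \tfrac12\pi_{y^-}+\tfrac\delta2\pi_e+\tfrac{1-\delta}2\pi_o .$$
Measured from $\pi_{z_2}$ in units of $\delta/2$, their potentials are $y$, $0$, and $1$, up to $O(\eta)$.

In a further extension, join a new node $z$ to these three nodes by lines of resistance $R$, with $R$ and $F$ chosen as in Lemma 4.1. Each of these lines carries at most $F$, and
$$\Big|\sum_i[\pi_{z_i}-\pi_z]^{1/r}\Big|\le\ell'/F.$$
Within the range of a state, moving $\pi_z$ by a distance $h$ changes all three terms in the same direction by $\Omega(h^{\max\{1,1/r\}})$. A tolerance $\ell'=FH^{-O(1)}$ therefore keeps $\pi_z$ within $\eta\delta$ of $M(\pi_{z_1},\pi_{z_2},\pi_{z_3})$.

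The signal $(z,z_2,\delta/2)$ thus has value $M(y,0,1)+O(\eta)$. Lemma 4.2 combines it with $y$ and the constant signal to give $b$, with the coefficients rounded to multiples of $\eta$. □

In laminar mode, small flows behave almost linearly. We extract the weak singularity of $\psi$ at zero by a finite difference.

*Proof for laminar mode.* Fix an integer $\nu\ge r_k+1$. For each exponent $p$ of $\psi$, let
$$K_p(y):=\sum_{i=0}^\nu(-1)^{\nu-i}\binom\nu i[y+i]^p .$$
If $p$ is an odd integer, then $K_p\equiv0$. Otherwise $p>1$, the function $K_p$ is continuously differentiable, and the mean value formula for finite differences shows that $K_p$ and $K_p'$ are $O(1/(1+|y|))$. In $K_q$, the term $i=0$ is the only one that is not infinitely differentiable at 0. Hence $K_q(y^*)\ne0$ for some dyadic $y^*$. Set
$$B(y):=K_q(y+y^*)/K_q(y^*).$$

By Lemma 4.2, create a signal $\tilde y=y+y^*+O(\eta)$. Denote its scale by $\delta$, and update $H$ and $\ell$. Then add

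- a path $z_0,z_1,\dots,z_\nu,z_{\nu+1}=\tilde y^-$ whose lines have resistance $\mu$,
- a line $(\tilde y^+,z_0)$ of resistance $\delta R$, and
- lines $(e,z_i)$ of resistance $R$ for $1\le i\le\nu$.

Here $R=(H/\ell)^{O(1)}$ is a sufficiently large power of two, and $\mu=\ell'$ is the largest power of two not exceeding $\eta R^{-q}$. Each line that feeds the path carries at most $1/(\delta R)$. By approximate conservation, each path line carries $O(1/(\delta R)+\mu)$. Thus we have an extension, and all path nodes have potential $\pi_{\tilde y^-}+O(\mu)$.

Put
$$\xi:=\varphi(\tilde y/R),\qquad \tau:=\varphi\big((\pi_e-\pi_{\tilde y^-})/R\big).$$
The line into $z_0$ carries $\xi+O(\mu)$, and each line from $e$ carries $\tau+O(\mu)$. The line $(z_i,z_{i+1})$ therefore carries $\xi+i\tau+O(\mu)$, and the signal $(z_i,z_{i+1},\mu)$ has value $\psi(\xi+i\tau)+O(\mu)$.

Let $c$ be the coefficient of $[x]^q$ in $\psi$, and let $a$ be a dyadic approximation of $R^q/(cK_q(y^*))$ with relative error at most $\eta$. Combine the path signals by Lemma 4.2 with the coefficients $a(-1)^{\nu-i}\binom\nu i$. This gives
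$$b=a\sum_{j=1}^kc_j\tau^{r_j}K_{r_j}(\xi/\tau)+O(\eta).$$
In a regular state, $\pi_e-\pi_{\tilde y^-}=1+O(\eta)$ and $|\tilde y|\le1/\delta$. For large $R$, (4) yields $R\tau=1+O(\eta)$ and $R\xi=(1+O(\eta))\tilde y$. Hence
$$\xi/\tau=y+y^*+O\big(\eta(1+|y|)\big).$$
The terms with $r_j<q$ vanish. Those with $r_j>q$ contribute $O(R^{q-r_j})=O(\eta)$. The remaining term is $B(y)+O(\eta(1+|y|))$. □

## 5. Lower Bounds

### 5.1. Driving a Circuit from One Source and One Sink

Non-homogeneity lets us move the terminal $v$ relative to $o$ and $e$ by changing only the source potential. Let $\eta':=\eta/C_0$ for a sufficiently large constant power of two $C_0$. From now on, all circuits start with the tolerance $\ell_0:=\eta'^2$.

**Lemma 5.1.** *Consider a connected circuit in laminar mode, in power mode with $r=r_1$, or in power mode with $r=r_k$ and $g<1$. In time polynomial in its encoding length, including its tolerance, we can rescale its resistances, add nodes $s,t$ and seven lines, and compute rationals $0<U_0<U_1$ and $W>0$ such that the resulting network, with potential function $\psi$, has the following property.*

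*If $\pi_t=0$ and $\pi_s=U\in[U_0,U_1]$, then the potentials $\pi/W$ of the $s$-$t$-flow form a regular state of the circuit. The quantity $(\pi_v-\pi_o)/W$ is within $\eta$ of $2/3$ for $U=U_0$, and within $\eta$ of $1/3$ for $U=U_1$.*

*Proof.* *The flow scale of the circuit.* In laminar mode, let $X=\sigma=1$. In power mode, let $\sigma=cX^r$, where $c$ is the coefficient of $[x]^r$ in $\psi$ and $X$ is specified below. Multiply all circuit resistances by $W/\sigma$. If potentials are measured in units of $W$ and flows in units of $X$, the circuit has its original resistances and the potential function $\hat\psi(x)=\psi(Xx)/\sigma$.

In laminar mode, $\hat\psi=\chi$. In power mode, $|\hat\psi(x)|\ge|x|^r$. Potential differences of at most 1 thus induce flows bounded by a number $F\ge1$ of polynomial bit length that does not depend on $X$. On $[-F,F]$,
$$|\hat\psi-\chi|\le CF^{r_k}\cdot\begin{cases}X^{r_2-r_1}&\text{if }r=r_1,\ X\le1,\\ X^{-g}&\text{if }r=r_k,\ X\ge1.\end{cases}$$
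The function $\chi^{-1}$ is Hölder continuous on the relevant range, with constant $F^{O(1)}$. We can therefore choose $X$, small in the first case and large in the second, with polynomial bit length and rational $X^r$, such that the flows induced under $\hat\psi$ and $\chi$ differ by at most $\ell$ in total over all lines.

In both modes, we obtain the following.

(∗) If the circuit potentials of an $s$-$t$-flow lie in an interval of length $W$, then $\pi/W$ is a state, and the circuit draws a flow of absolute value at most $2X\ell_0$ from each terminal.

*The seven lines.* Add one line $(s,v)$ and two parallel lines $(v,t)$, all of resistance 1. Without the circuit, they would carry $2\xi$, $\xi$, and $\xi$, where $\psi(\xi)+\psi(2\xi)=U$. The potential of $v$ would be $\rho(U)\,U$ with
$$\rho(U)=\frac1{1+\psi(2\xi)/\psi(\xi)} .$$
With $p_i:=c_i\xi^{r_i}/\psi(\xi)$, differentiation gives
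$$\xi\frac{d}{d\xi}\frac{\psi(2\xi)}{\psi(\xi)}=\sum_{i<j}p_ip_j(r_j-r_i)(2^{r_j}-2^{r_i})=\Theta(\xi^{-g})\qquad\text{for }\xi\ge1. \tag{5}$$

Let $U_0$ be the smallest power of two for which $Z:=\xi(U_0)$ is at least 1 or, in power mode with $r=r_k$, at least $X^{1/(1-g)}$. This is where we use $g<1$. In all cases,
$$X\le Z\qquad\text{and}\qquad X=O(Z^{1-g}). \tag{6}$$
Put $U_1:=(1+\eta')U_0$. Since $r_1\le x\psi'(x)/\psi(x)\le r_k$ for $x>0$, we have $\xi(U_1)=(1+\Theta(\eta'))Z$. By (5), the function $\rho$ is decreasing, and
$$\Delta:=\rho(U_0)-\rho(U_1)=\Theta(\eta'Z^{-g}).$$

Compute rationals $\theta_o$ and $\theta_e$ within $\eta'\Delta$ of $\rho(U_1)-\Delta$ and $\rho(U_0)+\Delta$, respectively. Both lie in $(0,1)$. For $u\in\{o,e\}$, add lines $(s,u)$ and $(u,t)$ with resistances $1-\theta_u$ and $\theta_u$. Without the circuit, the potential of $u$ would be $\theta_uU$. Finally, set
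$$W:=(\theta_e-\theta_o)U_1=(3+O(\eta'))\Delta U_1 .$$

*The effect of the circuit.* By Lemma 2.1(2), the largest potential in the circuit occurs at a terminal. That terminal sends nonnegative flow into the circuit, so its potential is at most what it would be without the circuit. The same argument applies to the smallest potential. Hence all circuit potentials lie in $[\theta_oU,\theta_eU]$, and (∗) applies.

The inflow into a terminal along each added line is a decreasing function of the terminal's potential. Attaching the circuit thus changes the flow on each added line by at most $2X\ell_0\le Z/2$. Without the circuit, these flows lie between $Z$ and $O(Z)$. By (6), the potential of a terminal therefore changes by
$$O(X\ell_0U/Z)=O(\eta'^2Z^{-g}U)=O(\eta'W).$$
Consequently,
$$\frac{\pi_e-\pi_o}W=1-O(\eta'),\qquad \frac{\pi_v-\pi_o}W=\frac{\rho(U)-\theta_o}{\theta_e-\theta_o}+O(\eta').$$
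For large $C_0$, this proves the lemma. □

### 5.2. Encoding Satisfiability

Consider a CNF formula with $n$ variables and at most three literals per clause. We may assume that it has $O(n^3)$ clauses. After adding dummy variables, split the variables into $d$ groups of size $\log_2S$, where $S\ge2$ is a power of two. An *index* $i\in\{0,\dots,S-1\}$ represents an assignment to one group.

Let $T=C_1S^2$ and $\eta=1/(C_2S^3)$, where $C_1$ and then $C_2$ are sufficiently large constant powers of two. By Lemmas 4.2 and 4.3, we create the signals
$$y_1\approx6(\pi_v-\pi_o)-\tfrac52,\qquad b_{j,i}\approx B\big(T(y_j-i/S)\big),\qquad y_{j+1}\approx6\sum_ib_{j,i}-4$$
for $j=1,\dots,d$. For each clause $Q$, we create
$$y_Q\approx\sum_{(j,i)}b_{j,i}-\tfrac14 ,$$
where the sum runs over the at most $3S$ pairs for which assigning $i$ to group $j$ makes a literal of $Q$ true. Last, we add a *test line* $(y_Q^+,y_Q^-)$ for each clause. A resistance of $(2/\ell)^{O(1)}$ makes this an extension.

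The circuit is connected. It is built in $O(d)$ cheap steps and has $O(S)$ lines per group and per clause.

Call the index $i$ *active* in group $j$ if $|y_j-i/S|<1/(2S)$. Each group has at most one active index.

**Lemma 5.2.** *In every regular state, the following holds.*

1. *If $i$ is not active in group $j$, then $|b_{j,i}|\le1/(100S)$.*
2. *If $y_j=i/S$, then $b_{j,i}\ge0.99$.*
3. *The formulas for the signals $y_j$ and $y_Q$ hold with error at most $0.01$.*

*Proof.* The errors in (3) are $O(\eta)$. Choose $C_1$ such that $|B(z)|\le1/(200S)$ for $|z|\ge T/(2S)$. Let $Y:=6\sup|B|+9$, so that $|y_1|\le Y$. If $|y_j|\le Y$, then, for large $C_2$,
$$\big|b_{j,i}-B(T(y_j-i/S))\big|=O(YT\eta)\le1/(200S).$$
This gives (1) and (2) for group $j$. Since at most one index is active, it also gives $|y_{j+1}|\le Y$. Induction completes the proof. □

Now apply Lemma 5.1 and impose the bounds
$$\pi_t=0,\qquad U_0\le\pi_s\le U_1,\qquad x_a\ge0\quad\text{for all test lines }a.$$
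All other bounds are chosen to be redundant. For potentials we use $[0,U_1]$, and for flows we use integer bounds on $\varphi(U_1/\beta_a)$.

**Lemma 5.3.** *If the formula is satisfiable, the network has a feasible flow. Otherwise it has no $\varepsilon$-feasible flow, for an $\varepsilon$ that is computable in time polynomial in the size of the construction.*

*Proof.* Let $(i_1,\dots,i_d)$ be a satisfying assignment. All signals are continuous functions of $U\in[U_0,U_1]$. Recall that if the image of a compact interval under a continuous function contains a compact interval $I$, then some subinterval is mapped onto $I$.

By Lemma 5.1, the signal $y_1$ is close to $3/2$ at $U_0$ and close to $-1/2$ at $U_1$. Hence it maps some interval $J_1$ onto $[0,1]$. Suppose that $y_j$ maps $J_j$ onto $[0,1]$. Choose a subinterval that is mapped onto $[i_j/S,\ i_j/S+1/(2S)]$. On it, no index other than $i_j$ is active in group $j$, so
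$$|y_{j+1}-6b_{j,i_j}+4|\le0.07 .$$
By Lemma 5.2, we have $y_{j+1}>1$ where $y_j=i_j/S$, and $y_{j+1}<0$ where $y_j=i_j/S+1/(2S)$. Thus $y_{j+1}$ maps a further subinterval $J_{j+1}$ onto $[0,1]$. On $J_{j+1}$, the displayed inequality gives $b_{j,i_j}>1/2$.

For $U\in J_{d+1}$, all indices $i_j$ are therefore active, and every clause has
$$y_Q\ge\tfrac12-0.03-\tfrac14-0.01>0 .$$
The corresponding flow is feasible.

Now let the formula be unsatisfiable, and let $U\in[U_0,U_1]$. Extend the active indices arbitrarily to an assignment. Some clause $Q$ is false, so all terms in its sum belong to inactive indices. Hence
$$y_Q\le0.03-\tfrac14+0.01<-\tfrac18 . \tag{7}$$
In an $\varepsilon$-feasible flow, $\pi_s-\pi_t$ is within $2\varepsilon$ of some $U\in[U_0,U_1]$. Potentials are 1-Lipschitz in $U$. Some test line thus has potential drop at most $-W\delta/8+4\varepsilon$, where $\delta$ is the smallest scale. Choose
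$$\varepsilon<\min\big\{1,\ W\delta/64,\ \varphi\big(W\delta/(16\max_a\beta_a)\big)\big\}$$
with polynomial bit length. The flow on that test line is then less than $-\varepsilon$, a contradiction. □

**Theorem 5.4.** *The lower bounds of Theorem 2.2 hold.*

*Proof.* In Case (1), use power mode. Take $r=r_1$ if $r_1\ne1$. Otherwise $g<1$, and we take $r=r_k>1$. Let $S=2$ and $d=n$. Then $\eta$, the coefficients, and the number of inputs per operation are constants, as required. Over the $O(n)$ cheap steps, $\log H=O(n)$, and $\log(1/\ell)$ grows by $O(n)$ per step. The reduction therefore takes polynomial time.

In Case (3), use laminar mode with $d=\lceil\sqrt n\,\rceil$ and $S=2^d$. There are $O(Sn^3)$ lines. Each cheap step multiplies $\log(H/\ell)$ by at most a constant, so all numbers in the circuit have $2^{O(d)}\log(Sn)$ bits. The instance thus has size $N=2^{O(\sqrt n)}$ and is constructed in time $2^{O(\sqrt n)}$. An algorithm with running time $N^{o(\log N)}$ would solve 3-SAT in time $2^{o(n)}$. □

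Together with Corollary 3.6, this proves Theorem 2.2. The construction also shows, without complexity assumptions, how far the interval property of [6, Theorem 3.7] can fail.

**Corollary 5.5.** *In Cases (1) and (3) of Theorem 2.2, there are passive networks with $m$ lines whose set of feasible flow values has $2^{\Omega(m)}$ connected components. In Case (3), there are also networks of encoding length $N$ with $N^{\Omega(\log N)}$ components.*

*Proof.* Use the clauses $z\vee\neg z$ for all variables $z$. By (7), every feasible flow has an active index in each group. Being active is an open condition, so these indices are constant on each component. By the proof of Lemma 5.3, all $S^d$ combinations occur. Take $S=2$ for the first claim and $S=2^d$ for the second. □

**Remark 5.6.** We do not claim strong NP-hardness. The reductions use widely spread resistances and very small tolerances. For $r_1=1$ and $g<1$, they also use exponentially large flows, and under ETH this is unavoidable in the following sense. In the general case of Theorem 3.5, the assumption $g\ge1$ enters only through the initial pieces. If the flow bounds are polynomial in $N$, a uniform grid supplies these pieces, because $x(\lambda)$ is 1-Lipschitz. Such instances can thus be solved in time $N^{O(\log N)}$ whenever $r_1=1$.

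## 6. Conclusions

We have classified weak feasibility and weak flow maximization in passive networks with one source and one sink, for all sums of powers with positive rational coefficients and exponents. Three features of the law decide the outcome: whether it is linear near zero, how quickly it approaches a single power at infinity, and whether it is smooth at zero. Under ETH, the only polynomial cases with at least two terms are the odd polynomials with a linear term.

Several questions remain. Our algorithms need a positive tolerance, and we do not know the complexity of the exact problems in Cases (2) and (3). Friction laws with logarithmic factors, or with a kink at the transition to turbulence, are not of the form (1). Finally, it would be interesting to know which of the lower bounds persist on planar networks or on networks of bounded treewidth.

## References

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer, 2006.

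[2] B. Calvert and G. Keady. "Braess's paradox and power-law nonlinearities in networks." In: *J. Austral. Math. Soc., Ser. B* 35 (1993), pp. 1–22.

[3] D. J. Case, Y. Liu, I. Z. Kiss, J.-R. Angilella, and A. E. Motter. "Braess's paradox and programmable behaviour in microfluidic networks." In: *Nature* 574 (2019). arXiv:2005.13567.

[4] M. Collins, L. Cooper, R. Helgason, J. Kennington, and L. LeBlanc. "Solving the pipe network analysis problem using optimization techniques." In: *Management Sci.* 24.7 (1978), pp. 747–760.

[5] Y. Disser and M. Skutella. "The simplex algorithm is NP-mighty." In: *Proc. SODA*. 2015. arXiv:1311.5935.

[6] M. Gross, M. E. Pfetsch, L. Schewe, M. Schmidt, and M. Skutella. "Algorithmic results for potential-based flows: Easy and hard cases." In: *Networks* 73 (2019). Numbering follows the preprint of August 4, 2017.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

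[8] R. Impagliazzo and R. Paturi. "On the complexity of $k$-SAT." In: *J. Comput. System Sci.* 62 (2001), pp. 367–375.

[9] P. Joachims, M. Klimm, and P. Warode. *Approximate parametric computation of minimum-cost flows with convex costs*. Preprint. 2022.

[10] J. Kendall, R. Pantone, K. Manickavasagam, Y. Bengio, and B. Scellier. *Training end-to-end analog neural networks with equilibrium propagation*. Preprint. 2020.

[11] M. Klimm and P. Warode. "Computing all Wardrop equilibria parametrized by the flow demand." In: *Proc. SODA*. 2019. arXiv:1805.12383.

[12] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function." In: *Neural Networks* 6 (1993), pp. 861–867.

[13] B. Scellier and S. Mishra. *A universal approximation theorem for nonlinear resistive networks*. arXiv:2312.15063.

[14] M. Telgarsky. "Benefits of depth in neural networks." In: *Proc. COLT*. 2016.

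[15] J. Thürauf. "Deciding the feasibility of a booking in the European gas market is coNP-hard." In: *Ann. Oper. Res.* 318 (2022).

[16] Y. Yomdin. "Smooth parametrizations in dynamics, analysis, diophantine and computational geometry." In: *Japan J. Indust. Appl. Math.* 32 (2015).
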